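# From PAC to No-Regret without Helper Policies: The Optimal Exponent is 5/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Explore-then-commit turns a PAC guarantee of $d/\varepsilon^2$ episodes into regret $d^{1/3}T^{2/3}$, and the comparison between the Decision-Estimation Coefficient (DEC) and its explorative variant has the same loss. The standard examples of this loss rely on helper policies, which are informative but have low value. We ask how much of the loss remains when no policy is indispensable: the PAC guarantee must hold on every subset of the policy class, using only policies from that subset. We show that the optimal worst-case regret is then $d^{3/8}T^{5/8}$, up to logarithmic factors. The upper bound is a black-box reduction for arbitrary model classes. For a finite model class $\mathcal M$ we obtain the sharper rate $\min\{\sqrt{dT\log|\mathcal M|},\,d^{3/8}T^{5/8}\}$, with a matching lower bound. Finally, if the learner can also find the *worst* policy of every subset, the regret is $\sqrt{dT}$ up to logarithmic factors, however large the model class is.

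## 1 Introduction

PAC learning and no-regret learning are two basic goals in reinforcement learning (RL). Foster et al. (2021) introduced the DEC to measure the difficulty of no-regret learning, and Chen, Mei & Bai (2022) introduced the Explorative DEC (EDEC) for PAC learning. Their Proposition 7 turns an EDEC of order $d/\gamma$ into a DEC of order $\sqrt{d/\gamma}$, which gives regret of order $T^{2/3}$. This exponent is unavoidable in general, for example in multi-step revealing POMDPs (Chen et al., 2023).

The usual explanation is that a PAC learner can execute a helper policy for free, whereas a no-regret learner pays for it. This explanation can be tested. Call a problem *hereditarily learnable* if its PAC guarantee survives the deletion of any set of policies. Then no fixed helper is essential. One might expect $\sqrt T$ regret, by deleting bad policies in phases and learning among the survivors.

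This expectation is false, but the exponent does improve. Our contributions are as follows.

- We convert any hereditary PAC guarantee into regret $\widetilde O(d^{3/8}T^{5/8})$, with no assumption on the size or convexity of the model class. We also bound the DEC by $\widetilde O(d/\gamma)$ (Section 3).
- We prove a matching lower bound, simultaneously in $d$, $T$ and $\log|\mathcal M|$ (Section 4).
- We show that the conversion loses only logarithmic factors when the hereditary guarantee holds for both maximizing and minimizing the reward (Section 5).

| With $d/\varepsilon^2$ episodes one can find | Worst-case regret exponent |
|---|---|
| an $\varepsilon$-best policy | $2/3$ (known) |
| an $\varepsilon$-best policy within every subset | $5/8$ (Theorems 2 and 5) |
| an $\varepsilon$-best and an $\varepsilon$-worst policy within every subset | $1/2$ (Theorem 6) |

**Related work** Existing DEC-based regret bounds pay for model estimation or use the convex hull of the model class. Appendix A compares them with our results and credits the techniques we borrow.

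## 2 Preliminaries

**Protocol** We use Decision Making with Structured Observations (Foster et al., 2021). There is a finite policy class $\Pi$ of size $N$, an outcome space $\mathcal O$, and a known function $r:\mathcal O\to[0,1]$ giving the total reward of an episode. A model $M$ assigns a distribution $M(\pi)$ on $\mathcal O$ to each policy. Its values are $f^M(\pi)=\mathbb E_{o\sim M(\pi)}[r(o)]$, and $\pi_M$ is an optimal policy. We take $\mathcal O$ finite for simplicity, and no bound depends on its size.

The true model belongs to a known, possibly infinite, class $\mathcal M$. We write $f$ for its value function and $f^\star=\max_\pi f(\pi)$. A learner executing $\pi^1,\dots,\pi^T$ has regret
$$\mathbf{Reg}(T)=\sum_{t=1}^T\big(f^\star-f(\pi^t)\big).$$
The letters $c,C$ denote absolute constants. In regret bounds, $\widetilde O$ hides a fixed power of $\log(2NT)$.

**Definition 1** (Hereditary learnability). *Let $d\ge1$. The problem $(\mathcal M,\Pi,r)$ is hereditarily $d$-learnable if, for every nonempty $S\subseteq\Pi$ and every $\varepsilon\in(0,1]$, some algorithm*

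- *runs at most $d/\varepsilon^2$ episodes, all with policies in $S$, and*
- *under every $M\in\mathcal M$, returns with probability at least $2/3$ a policy $\widehat\pi\in S$ with $f^M(\widehat\pi)\ge\max_{\pi\in S}f^M(\pi)-\varepsilon$.*

Multi-armed bandits are examples. So are linear bandits, where an optimal design can be chosen inside any $S$.

**The DEC** Let $D_{\rm H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. Since $r$ is known, the DEC with randomized reference models is
$$\overline{\rm dec}_\gamma(\mathcal M)=\sup_{\overline\mu\in\Delta(\mathcal M)}\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p,\,M'\sim\overline\mu}\big[f^M(\pi_M)-f^M(\pi)-\gamma D_{\rm H}^2(M(\pi),M'(\pi))\big].$$
For finite $\mathcal M$, Theorem 2 of Chen, Mei & Bai (2022), with failure probability $1/T$, shows that their algorithm E2D-TA satisfies
$$\mathbb E[\mathbf{Reg}(T)]\le T\,\overline{\rm dec}_\gamma(\mathcal M)+10\gamma\log(|\mathcal M|T)+1.\tag{1}$$

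## 3 No-regret learning from hereditary PAC guarantees

### 3.1 A black-box reduction

**Theorem 2** (Upper bound). *For every hereditarily $d$-learnable problem and every $T\ge d$, Algorithm 1 achieves*
$$\mathbb E[\mathbf{Reg}(T)]\le\widetilde O\big(d^{3/8}T^{5/8}\big)$$
*under every model in $\mathcal M$. It accesses $\mathcal M$ only through the learners of Definition 1.*

A PAC learner names one good policy, but elimination requires certifying that many policies are bad. The following subroutine provides such certificates.

**Lemma 3** (Filter). *Suppose the problem is hereditarily $d$-learnable. There is a procedure that takes $\mu\in\Delta(\Pi)$, an interval $[a,v]$ and parameters $s,\sigma,\eta,\delta\in(0,1]$, and returns a set $Z\subseteq\Pi$ with the following properties.*

1. *With probability at least $1-\delta$, every $\pi\in Z$ has $f(\pi)\le v+s$.*
2. *$\mathbb E\big[\mu(\{\pi:a\le f(\pi)\le v\}\setminus Z)\big]\le\eta$.*
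3. *It runs a fixed number $\widetilde O(d/(s^2\sigma^2\eta))$ of "sampling episodes", each with a policy whose marginal law is $\mu$.*
4. *It runs at most $\widetilde O(d/s^2)$ other, "directed", episodes. These use policies in the support of $\mu$. With probability at least $1-\delta$, all of them have $f(\pi)\ge a-\sigma$.*

*Here $\widetilde O$ hides a fixed power of $\iota=\log(2dN/(s\sigma\eta\delta))$.*

**Algorithm description** Algorithm 1 maintains an interval $[V-w,V]$ containing $f^\star$, and a policy distribution $\mu_{\rm out}$ of value at least $V-w$. Each phase removes policies of value at most $V-w/4$, until none remain or the survivors are good on average. Either outcome shortens the interval.

**Algorithm 1** (Elimination by filtering). Set $V=w=1$, $\delta=T^{-3}$ and $R=\lceil C\log(2NT)\rceil$, and choose any $\mu_{\rm out}$.

While $w>(d/T)^{3/8}$, run a phase and then set $w\leftarrow3w/4$. A phase starts from $U=\Pi$ and repeats the following round at most $R$ times.

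- **(a)** If $U=\emptyset$, set $V\leftarrow V-w/4$ and end the phase.
- **(b)** Let $\mu=\mathrm{Unif}(U)$. For $\rho=1,\frac12,\frac14,\dots$, run $\lceil\rho^{-2}\log(2/\delta)\rceil$ episodes with independent draws from $\mu$, and let $\widehat g$ be $V$ minus their mean reward. Stop once $\widehat g\ge16\rho$ or $\rho\le w/16$. If $\widehat g\le11w/16$, set $\mu_{\rm out}\leftarrow\mu$ and end the phase.
- **(c)** Let $\mathcal S=\{w/2,w,2w,\dots\}\cap(0,1]$ and $\eta_s=\widehat g/(40|\mathcal S|s)$. For each $s\in\mathcal S$ with $\eta_s\le1$, call the filter on $\mu$ and $[V-2s,V-s]$ with parameters $(s/2,\,s^{1/3},\,\eta_s,\,\delta)$. Remove its output from $U$.

After the last phase, draw all remaining policies from $\mu_{\rm out}$. Halt whenever $T$ episodes have been used.

**Proof overview** The filter runs a PAC learner on a random half of a pool of policies already certified as bad. It certifies a new policy if adding that policy would not have made the observed run much less likely. This likelihood ratio depends on the learner and the data, and not on the model. The run carries little information about which half was chosen, so most bad policies are certified. We double the pool repeatedly, until certifying a new policy takes no episodes at all.

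At scale $s$, the sampling episodes cost regret $\widetilde O(d/(s\sigma^2))$ and the directed episodes cost $\widetilde O(d\sigma/s^2)$. These balance at $\sigma=s^{1/3}$, giving $ds^{-5/3}$. Balancing this against $Ts$ gives the exponent $5/8$. The proofs are in Appendices B.1 and B.2.

### 3.2 Bounding the DEC

For small model classes, E2D-TA does better.

**Proposition 4.** *A hereditarily $d$-learnable problem satisfies $\overline{\rm dec}_\gamma(\mathcal M)\le Cd\log^2(\gamma)/\gamma$ for all $\gamma\ge2$. Hence, by (1), E2D-TA has expected regret $\widetilde O(\sqrt{dT\log(2|\mathcal M|)})$.*

The proof is in Appendix B.3.

## 4 A matching lower bound

**Theorem 5** (Lower bound). *Let $d,\Lambda\ge1$ and $T\ge Cd$. There is a hereditarily $(Cd\log T)$-learnable problem with $N\le T^2$ and $\log|\mathcal M|\le C\Lambda\log T$ on which every algorithm satisfies*
$$\max_{M\in\mathcal M}\mathbb E^M[\mathbf{Reg}(T)]\ge\frac{c}{\log^2T}\min\big\{\sqrt{dT\Lambda},\ d^{3/8}T^{5/8}\big\}.$$

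Thus the better of Algorithm 1 and E2D-TA is optimal in the worst case, up to logarithmic factors. The transition occurs at $\log|\mathcal M|\approx(T/d)^{1/4}$. In these examples the PAC complexity is $\widetilde O(d/\varepsilon^2)$, the DEC is $\widetilde O(d/\gamma)$, and $\log N=O(\log T)$. The estimation term $\log|\mathcal M|$ in (1) is nevertheless necessary.

**Proof overview** Policies are points of a finite plane. Hidden lines at levels $1,\dots,k$ lower the values of their points, by amounts that double with the level. A point on a level-$i$ line occasionally reveals a level-$(i+1)$ line, and the top level reveals the optimal policy.

If $S$ meets most lines of every level, a PAC learner climbs the levels inside $S$. If $S$ misses many lines of some level, that fact alone narrows the optimal policy to a short list, because the lines of each level encode it. So every $S$ is easy. A no-regret learner must either climb to the top or collect many lines of one level, and both options are expensive. The proof is in Appendix C.

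## 5 Lossless conversion when the worst policy is also learnable

The obstacle in Theorem 5 is a set of rare bad policies that the learner cannot locate cheaply. A hereditary guarantee for minimization removes this obstacle.

**Theorem 6.** *Suppose that both $(\mathcal M,\Pi,r)$ and $(\mathcal M,\Pi,1-r)$ are hereditarily $d$-learnable.*

1. *For any $U\subseteq\Pi$, $v\in[0,1]$ and $s,\delta\in(0,1]$, one can partition $U$ into $U_-$ and $U_+$ so that, with probability at least $1-\delta$, $f\le v+s$ on $U_-$ and $f\ge v-s$ on $U_+$. This takes $(d/s^2)\,\mathrm{polylog}(2dN/(s\delta))$ episodes, all in $U$.*
2. *For $T\ge d$, some algorithm achieves $\mathbb E[\mathbf{Reg}(T)]\le\widetilde O(\sqrt{dT})$ under every model.*

The rate $\sqrt{dT}$ is already necessary for multi-armed bandits (Auer et al., 2002). The proof is in Appendix D.

## 6 Conclusion

Requiring a PAC guarantee on every subset of policies lowers the worst-case regret exponent from $2/3$ to exactly $5/8$. Requiring it for minimization as well lowers the exponent to $1/2$. These results are statistical: the filter computes likelihoods by enumeration, and we have not optimized logarithmic factors. Finding a computationally efficient reduction remains open.

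## A Related work

**PAC versus regret** Chen et al. (2023) separate the two goals in revealing POMDPs. Brukhim et al. (2025) show that one algorithm need not be optimal for both. Neither work assumes a guarantee on every subset of policies. In active learning, the worst case over unlabeled distributions plays a similar role and leads to the star number (Hanneke & Yang, 2015).

**General regret bounds** The upper bounds of Foster et al. (2021; 2023) and Chen, Mei & Bai (2022) include a model estimation term. Foster et al. (2022) and Chen et al. (2024) replace it by $\log|\Pi|$ or by the logarithm of a fractional covering number, but use the DEC of the convex hull. Theorems 2 and 6 need neither an estimation term nor a convex hull. Under Definition 1 alone, we know of no earlier bound better than explore-then-commit with only logarithmic dependence on $N$.

**Techniques** The filter adapts the principle that a short output is insensitive to most of its independent inputs. This is the distributional stability of Drucker (2015), and our random selection bits resemble those of Steinke & Zakynthinou (2020). Discarding candidates after solving a random subproblem goes back to Clarkson (1995). Proposition 4 uses inverse-gap weights (Abe & Long, 1999). The lower bound uses Reed–Solomon codes as in the secret sharing of Shamir (1979).

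## B Proofs for Section 3

### B.1 Proof of Lemma 3

**A tester** For $S\subseteq\Pi$, a level $v$ and $\varepsilon,\delta_0\in(0,1/2]$, consider the following test. Run the learner for $S$ at accuracy $\varepsilon/3$ independently $\lceil\log_3(2/\delta_0)\rceil$ times. Estimate the values of its outputs within $\varepsilon/3$, with total failure probability $\delta_0/2$. Answer "low" if every estimate is at most $v+\varepsilon/3$, or if $S$ is empty.

The tester uses at most $m=O(d\varepsilon^{-2}\log^2(1/\delta_0))$ episodes, all in $S$. It answers "low" with probability at least $1-\delta_0$ if $\max_Sf\le v$, and with probability at most $\delta_0$ if $\max_Sf>v+\varepsilon$.

**A screen** A policy *passes the screen* if its mean reward over $\tau=\lceil2\sigma^{-2}\log(1/\delta_0)\rceil$ fresh episodes is at least $a-\sigma/2$. By Hoeffding's inequality, it passes with probability at least $1-\delta_0$ if $f(\pi)\ge a$, and at most $\delta_0$ if $f(\pi)<a-\sigma$.

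**Parameters** Put $\delta_0=e^{-C_1\iota}$, $\varepsilon=s/(C_2\iota)$ and $J=\lceil\log_2(m+1)\rceil$. Define
$$v_j=v+j\varepsilon,\qquad b_j=2^{J-j}-1,\qquad n_j=\lceil C_3\iota^22^j/\eta\rceil.$$
Both $J$ and $\log n_j$ are $O(\iota+\log(C_1C_2C_3))$. So the constants can be chosen such that $v_{J+1}\le v+s$ and, for $1\le j\le J$,
$$\frac{120}{n_j}\log\Big(2\big((n_j+1)m+1\big)^{2^j}\Big)\le\frac{\eta}{2J},\qquad 10\delta_0\Big(N+\sum_{i=1}^Jn_i\Big)\le\min\{\delta,\eta\}.\tag{2}$$

**Construction** We build randomized rules $\phi_0,\dots,\phi_J$. The rule $\phi_j$ accepts or rejects a policy after seeing $b_j$ fresh outcomes of it. Since $b_0\ge m$, we let $\phi_0$ accept $\pi$ when the tester on $\{\pi\}$ at level $v_0$ answers "low".

Suppose $\phi_{j-1}$ has been built. An *item* $x=(\pi,e,y,t)$ is generated as follows, using separate episodes for each part.

- Draw $\pi\sim\mu$.
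- Set $e=1$ if $\phi_{j-1}$ accepts $\pi$ and $\pi$ passes the screen. Otherwise set $e=0$.
- Collect a list $y$ of $b_j$ further outcomes of $\pi$.
- Draw a tie-breaking tag $t$ uniformly from $[0,1]$.

These are the sampling episodes. For each $\pi\in\Pi$, also imagine an independent list $Y(\pi)$ of $m$ outcomes. Reading one of its entries is a directed episode.

For a set $X$ of items, $\mathrm{Run}(X)$ applies the tester at level $v_j$ to the policies of the items in $X$ with $e=1$. Requests for $\pi$ are answered first from the list $y$ of such an item carrying $\pi$, choosing the smallest tag if there are several. Later requests are answered from $Y(\pi)$. The *record* of the run consists of its answer and the number of entries read from each $Y(\pi)$.

To build $\phi_j$, generate $n=n_j$ independent items and choose a uniformly random subset $X$ of them. Perform $\mathrm{Run}(X)$, and let $W$ be its record. Holding the items and the lists $Y$ fixed, define
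$$P=\text{law of the record of }\mathrm{Run}(X),\qquad P^x=\text{law of the record of }\mathrm{Run}(X\cup\{x\}).$$
Both laws are over $X$ and the tester's internal randomness.

Given $\pi$ and fresh outcomes $y$, the rule $\phi_j$ draws a tag and forms $x=(\pi,1,y,t)$. It accepts exactly when
$$W\text{ has answer “low”}\quad\text{and}\quad P^x(W)\ge P(W)/2.$$
Both probabilities can be computed from the entries of $Y$ already read, because a simulated run that requests any other entry cannot have record $W$.

Finally, let $Z$ be the set of policies accepted by $\phi_J$. Since $b_J=0$, computing $Z$ takes no episodes.

**Property 1** We claim that, for each fixed $\pi$ with $f(\pi)>v_{j+1}$,
$$\Pr(\phi_j\text{ accepts }\pi)\le2\delta_0,\tag{3}$$
where the probability includes the construction of $\phi_j$. For $j=0$ this is the tester's guarantee. For $j\ge1$, the probability equals
$$\mathbb E\sum_{W\text{ low}}P(W)\,\mathbf 1\{P^x(W)\ge P(W)/2\}\le2\,\mathbb E\sum_{W\text{ low}}P^x(W).$$
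Conditionally on the policies, the bits $e$, the tags and $X$, all lists consist of independent outcomes from the true model. The last expectation is therefore the probability that the tester at level $v_j$ answers "low" on a set containing $\pi$. This is at most $\delta_0$, which proves (3). Property 1 follows by taking $j=J$ and a union bound over $\Pi$.

**Property 2** Fix $j\ge1$. By (3), all items with $e=1$ have value at most $v_j$, except with probability $2n\delta_0$. So $W$ has answer "low" except with probability $3n\delta_0$.

For the analysis, generate an extra item $x_{n+1}$. Condition on $x_1,\dots,x_{n+1}$ and on $Y$. Let $z$ be uniform on $\{0,1\}^{n+1}$, and let $W'$ be the record of $\mathrm{Run}(\{x_i:z_i=1\})$.

The list $Y(\pi)$ is read only if $\pi$ is requested at least $2^{J-j}$ times. Since $m<2^J$, this happens for fewer than $2^j$ policies. Hence $W'$ takes at most $2((n+1)m+1)^{2^j}$ values. Independence of the bits gives
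$$\sum_{i=1}^{n+1}I(z_i;W')\le I(z;W')\le\log\Big(2\big((n+1)m+1\big)^{2^j}\Big).\tag{4}$$

Let $Q_i^0,Q_i^1$ be the laws of $W'$ given $z_i=0,1$, let $Q_i$ be their average, and put $\alpha_i=Q_i^0(\{Q_i^1<Q_i^0/2\})$. On this event $Q_i<\frac34Q_i^0$. Since KL divergence dominates $D_{\rm H}^2$,
$$I(z_i;W')\ge\tfrac12D_{\rm H}^2(Q_i^0,Q_i)\ge\tfrac12\big(1-\tfrac{\sqrt3}2\big)^2\alpha_i\ge\frac{\alpha_i}{120}.$$
The items are exchangeable and $\mathrm{Run}$ ignores their order, so all $\alpha_i$ have the same expectation. By (2) and (4), $\mathbb E[\alpha_{n+1}]\le\eta/(2J)$.

Now $Q^0_{n+1}=P$ and $Q^1_{n+1}=P^{x_{n+1}}$. When its bit $e$ is 1, $x_{n+1}$ is exactly the item that $\phi_j$ would form. Therefore, for an independent $\pi\sim\mu$,
$$\Pr(\phi_{j-1}\text{ accepts }\pi,\ \pi\text{ passes the screen},\ \phi_j\text{ rejects }\pi)\le\frac\eta{2J}+3n_j\delta_0.\tag{5}$$

Apply the screen and all the rules to $\pi\sim\mu$, each with fresh outcomes. If $f(\pi)\in[a,v]$, then $\pi$ passes the screen and $\phi_0$ accepts it, except with probability $2\delta_0$. If $\phi_J$ nevertheless rejects it, the event in (5) occurs for some $j$. Summing (5) and using (2) proves Property 2.

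**Properties 3 and 4** The number of sampling episodes is
$$\sum_{j=1}^Jn_j(b_{j-1}+\tau+b_j)=\widetilde O(m\tau/\eta).$$
There are at most $Jm$ directed episodes, all with sampled policies that passed the screen. A policy of value below $a-\sigma$ passes at some point with probability at most $\delta_0\sum_jn_j\le\delta$. ∎

### B.2 Proof of Theorem 2

Regret terms are nonnegative, so halting at episode $T$ only lowers the regret. We may therefore analyze the phases as if they ran to completion.

Say that a *failure* occurs if an estimate in (b) is off by more than $\rho$, if a high-probability conclusion of Lemma 3 fails, or if a phase uses all $R$ rounds without ending in (a) or (b). We show that, until a failure, every phase starts with
$$V-w\le\mathbb E_{\mu_{\rm out}}[f]\le f^\star\le V\le1.\tag{6}$$
This holds initially. Within a phase, write $u=V-f\in[0,1]$ and $g=\mathbb E_\mu[u]$. An episode with policy $\pi$ has regret at most $u(\pi)$.

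**Step (b)** If $\widehat g\le11w/16$ at the stop, then $\rho\le w/16$, and so $g\le3w/4$. Otherwise $\rho\le\widehat g/11$, which gives
$$g\ge5w/8,\qquad g/2\le\widehat g\le2g.\tag{7}$$
A block with $\rho<1$ is run only if $g\le34\rho$, and always $\rho>w/32$. Hence (b) has expected regret $\widetilde O(1/w)$.

**The invariant** Every removed policy has value at most $V-w/4$. So $f^\star\le V-w/4$ if the phase ends in (a), and $\mathbb E_{\mu_{\rm out}}[f]\ge V-3w/4$ if it ends in (b). Both updates preserve (6).

**Number of rounds** Let $\Phi(U)=\sum_{\pi\in U}(u(\pi)-w/2)_+$. Whenever (c) is reached, (7) gives
$$\Phi(U)\ge|U|(g-w/2)\ge|U|g/5\ge w/8.$$
The intervals $[s,2s]$, $s\in\mathcal S$, cover $[w/2,1]$. By Property 2, the surviving policies with $u\in[s,2s]$ have expected $\mu$-mass at most $\eta_s$. This holds trivially for skipped scales. So the new set $U'$ satisfies
$$\mathbb E[\Phi(U')]\le|U|\sum_{s\in\mathcal S}2s\eta_s=|U|\,\widehat g/20\le\Phi(U)/2.$$
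Initially $\Phi\le N$. By Markov's inequality, round $R$ reaches (c) without an earlier failure with probability at most $16N2^{-R}/w\le\delta$.

There are polylogarithmically many estimates, calls and phases. Thus a failure occurs with probability $\widetilde O(\delta)$, and failures contribute $\widetilde O(1)$ to the expected regret.

**Total regret** Consider a filter call at scale $s$ made before any failure. Each sampling episode has expected regret at most $g$. Each directed episode has regret at most $2s+s^{1/3}$, unless the call fails. By (7), the call contributes at most
$$\widetilde O\Big(\frac{d}{s^2\,s^{2/3}\,\eta_s}\Big)\,g+\widetilde O\Big(\frac d{s^2}\Big)\big(2s+s^{1/3}\big)=\widetilde O\big(ds^{-5/3}\big).$$
Always $s\ge w_0/2$, where $w_0=(d/T)^{3/8}$. After the last phase, (6) bounds the expected regret per episode by $w_0$. The total is
$$\widetilde O\big(dw_0^{-5/3}\big)+Tw_0=\widetilde O\big(d^{3/8}T^{5/8}\big).\qquad∎$$

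### B.3 Proof of Proposition 4

We use the subadditivity of the Hellinger distance (Foster et al., 2021, Lemma A.13). If an $m$-episode algorithm has transcript laws $\mathbb P^M$ and $\mathbb P^{\overline M}$, and $p$ is its average policy distribution under $\overline M$, then
$$D_{\rm H}^2(\mathbb P^M,\mathbb P^{\overline M})\le Cm\log(2m)\,\mathbb E_{\pi\sim p}\big[D_{\rm H}^2(M(\pi),\overline M(\pi))\big].\tag{8}$$

Fix $\overline\mu$. By convexity of $D_{\rm H}^2$, it suffices to use the mixture $\overline M=\mathbb E_{M'\sim\overline\mu}[M']$ as the reference model. Let $\overline f$ be its value function, $\overline V=\max\overline f$, and $y=\overline V-\overline f$. For $M\in\mathcal M$, write
$$x=f^M(\pi_M)-\overline V,\qquad D^2(\pi)=D_{\rm H}^2(M(\pi),\overline M(\pi)).$$

For dyadic $s\in[d/\gamma,1]$, consider the sets $\{y\le s\}$ and $\{s/2<y\le s\}$, omitting the second if it is empty. Run their learners at accuracy $s/4$ against $\overline M$, padded to $\lfloor16d/s^2\rfloor$ episodes. Let $p_s$ be the uniform mixture of their average policy distributions and their output distributions.

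Suppose $x>d/\gamma$, and choose $s$ with $s/2<\max\{x,y(\pi_M)\}\le s$. Use the first set if $x>s/2$, and the second otherwise. The chosen set contains $\pi_M$. Under $M$, its learner's output therefore satisfies
$$f^M(\widehat\pi)\ge\overline V+x-s/4\ge\overline f(\widehat\pi)+s/4$$
with probability at least $2/3$.

If the event $f^M(\widehat\pi)\ge\overline f(\widehat\pi)+s/4$ has probability at least $1/3$ under $\overline M$, then $\mathbb E[D^2]\ge s^2/48$ under the output distribution. Otherwise the left side of (8) is at least $1/9$. In both cases
$$\mathbb E_{p_s}[D^2]\ge s^2/d',\qquad\text{where } d'=Cd\log\gamma\ge d.$$

Let $p$ give weight $2d'/(\gamma s)$ to $p_s$ for each dyadic $s\in[4d'/\gamma,1]$. These weights sum to at most 1. Put the remaining mass on a maximizer of $\overline f$. Then $\mathbb E_p[y]\le Cd'\log(\gamma)/\gamma$. Moreover, either $x\le4d'/\gamma$ or $\frac\gamma2\mathbb E_p[D^2]\ge s\ge x$. Since $|\overline f-f^M|\le D\le\frac1{2\gamma}+\frac\gamma2D^2$, we conclude that
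$$\mathbb E_p\big[f^M(\pi_M)-f^M-\gamma D^2\big]\le x+\mathbb E_p[y]+\frac1{2\gamma}-\frac\gamma2\mathbb E_p[D^2]\le\frac{Cd\log^2\gamma}{\gamma}.\qquad∎$$

## C Proofs for Section 4

### C.1 Construction

Let $k_0$ be a large absolute constant. Let $k$ be the largest integer with $2^k\le\min\{2^{k_0}\Lambda,(T/2d)^{1/4}\}$. The assumption $T\ge Cd$ ensures $k\ge k_0$. Let $q$ be the largest power of two with $2^kq\le T$, and put $g=\sqrt{d/q}$. Then
$$q\ge g^{-2}\ge8^k,\qquad 2^kqg\ge\sqrt{2^kdT/2}\ge c\min\big\{\sqrt{dT\Lambda},\,d^{3/8}T^{5/8}\big\}.\tag{9}$$

Take $\Pi=\mathbb F_q^2$, so $N=q^2$. Identify its $N$ non-vertical lines with the field $\mathbb F_N$ by any bijection. Define
$$\kappa_i=2^{k+1-i},\qquad L_i=6\kappa_i\log_2q,\qquad p_i=2^i/4^k.$$
For $i\in[k]$, let $\mathcal C_i\subseteq\mathbb F_N^{L_i}$ be a Reed–Solomon code of dimension $\kappa_i$. It exists because $L_i\le N$. Any $\kappa_i$ coordinates of a uniformly random codeword are independent and uniform. Lemma C.1 below fixes shifts $u_{x,i}\in\mathbb F_N^{L_i}$ for $x\in\Pi$ and $i\in[k]$.

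**Models** A model consists of a point $x^\star$ and, for each level $i\in[k]$, a word $(\ell_{i,1},\dots,\ell_{i,L_i})\in u_{x^\star,i}+\mathcal C_i$, read as a list of lines. Thus $\log|\mathcal M|\le2^{k+1}\log N\le C\Lambda\log T$. The *height* $\mathrm{ht}(x)$ is the largest level of a line through $x$, or 0 if there is none.

Executing $x$ produces the following independent observations.

- **Reward.** A Bernoulli variable with mean $f(x)=\frac12-2^{\mathrm{ht}(x)}g+g\,\mathbf 1\{x=x^\star\}$. This mean lies in $[\frac14,\frac12]$.
- **Flag.** If $x=x^\star$, a flag appears with probability $1/2$.
- **Alarms.** Each line $\ell_{i,j}$ through $x$ is announced, with its index, with probability $p_i$.
- **Hints.** For $i=0$, and for each level $i$ having a line through $x$, a hint of type $i+1$ appears with probability $1/q$. For $i<k$ it is $(j,\ell_{i+1,j})$ with $j$ uniform. For $i=k$ it is $x^\star$.

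For a set $S_0$ of $16q$ points, call $x$ an *$(i,S_0)$-suspect* if some word in $u_{x,i}+\mathcal C_i$ has at least half of its lines disjoint from $S_0$.

**Lemma C.1.** *The shifts can be chosen so that, for every $i$ and $S_0$, there are fewer than $16q$ $(i,S_0)$-suspects.*

*Proof.* A uniform line contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. Its intersection with $S_0$ therefore has mean size 16 and variance at most 16. By Chebyshev's inequality, it misses $S_0$ with probability at most $1/16$.

Choose the shifts independently and uniformly. For a fixed codeword, at least half of the shifted lines miss $S_0$ with probability at most $2^{L_i}16^{-L_i/2}=N^{-3\kappa_i}$. There are $N^{\kappa_i}$ codewords, so each $x$ is a suspect with probability at most $N^{-2\kappa_i}\le N^{-4}$, independently across $x$. A union bound over $i$, $S_0$ and sets of $16q$ suspects gives failure probability at most $kN^{16q}N^{16q}N^{-64q}<1$. ∎

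### C.2 Every subset is easy

Fix $S$ and $\varepsilon$.

**Finding a point of small height** For $\lceil160\varepsilon^{-2}\log_2q\rceil$ episodes, execute a point of $S$ whose height, computed from the lines announced by alarms so far, is smallest. Let $x_1$ be the point executed in a uniformly random one of these episodes.

Let $i_0$ be the least positive integer with $2^{i_0}g>\varepsilon$. Call an episode *wasted* if the true height of its point is at least $i_0$ and exceeds the computed height. Such a point lies on an unannounced line of some level $i\ge i_0$. Charge the episode to that line. Each charge announces the line with probability $p_i$, so by (9) the expected number of wasted episodes is at most
$$\sum_{i\ge i_0}\frac{L_i}{p_i}\le16\log_2q\cdot\frac{8^k}{4^{i_0}}\le\frac{16\log_2q}{\varepsilon^2}.$$

With probability at least $0.9$, the selected episode is not wasted. Then either $x_1$ has minimum height in $S$, or $1\le\mathrm{ht}(x_1)<i_0$. For $\varepsilon\ge g$, both cases make $x_1$ $\varepsilon$-optimal in $S$, and we return it.

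For $\varepsilon<g$ we have $i_0=1$, so $x_1$ has minimum height. It is then at least as good as every point of $S$ other than $x^\star$. It remains to find $x^\star$ when $x^\star\in S$.

**Finding $x^\star$** If $|S|\le16q$, execute every point four times and look for the flag. Otherwise, fix $S_0\subseteq S$ of size $16q$ and do both of the following.

1. Execute four times each point of $S$ that is an $(i,S_0)$-suspect for some $i$.
2. Start at any point of $S_0$. For $i=1,\dots,k$, execute the current point until a type-$i$ hint gives a line meeting $S_0$, and move to a point of that intersection. Then wait for a hint of type $k+1$. Stop after $20(k+1)q$ episodes in total.

If $x^\star$ is a suspect, the first step finds it with probability at least $15/16$. If it is not, more than half of the lines of every level meet $S_0$. Each wait in the second step then has mean at most $2q$, so that step succeeds with probability at least $0.9$.

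If $x^\star$ is found and lies in $S$, estimate $f(x^\star)$ and $f(x_1)$ within $\varepsilon/2$, with failure probability $0.1$, and return the point with the larger estimate. Otherwise return $x_1$. The total failure probability is at most $0.3$.

The search for $x^\star$ is needed only when $\varepsilon<g$, in which case $q=d/g^2<d/\varepsilon^2$. So the whole procedure uses $O(d\log T/\varepsilon^2)$ episodes, all in $S$.

### C.3 Every algorithm has large regret

Draw the model uniformly from $\mathcal M$. Set
$$\lambda=10^4\log_2^2q,\qquad T_0=\lfloor2^kq/\lambda\rfloor,\qquad B=gT_0.$$
For large $k_0$ we have $B\ge1$.

Let $x_t$ be the point executed in episode $t$, and let $\widehat h_t$ be its height computed from previously *hinted* lines only. Stop the interaction after the first episode at which either

- the sum $A=\sum_t2^{\widehat h_t}g$ reaches $B$, or
- for some $i\in[k+1]$, the number of type-$i$ hints reaches $\kappa_i$. Call this event *overflow*. Note that $\kappa_{k+1}=1$.

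The stopped interaction has at most $T_0\le T$ episodes, and $A\le B+\frac14\le2B$.

**An idealized interaction** Let $\mathbb P$ be the joint law of the model and the stopped history. Define $\mathbb Q$ with the same prior and algorithm, but generate each outcome as if $x_t\ne x^\star$ and as if $x_t$ lay only on previously hinted lines. The contents of hints still come from the model.

Under $\mathbb Q$, the likelihood of a history before overflow depends on the model only through the values of the hinted lines. Fewer than $\kappa_i$ lines of level $i$ have been hinted. Given $x^\star$, the levels are independent, and any $\kappa_i$ lines of level $i$ are independent and uniform. Hence, given the history before any episode of the stopped interaction,
$$x^\star\text{ is uniform, and each unhinted line is uniform.}\tag{10}$$

**The two laws are close** Fix the model and the history, and consider the KL divergence from the idealized outcome to the real one.

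- If $x_t=x^\star$, the flag and the reward contribute at most $\log2+\frac13\le2$.
- An unhinted level-$i$ line through $x_t$ contributes at most $2p_i$ through its alarm and $2/q$ through hints.
- If $x_t\neq x^\star$, the reward laws differ only when an unhinted line determines $i=\mathrm{ht}(x_t)$. They then contribute at most $\frac{16}3\,4^ig^2$.

By (9), both $1/q$ and $4^ig^2$ are at most $p_i$. So each unhinted level-$i$ line through $x_t$ contributes at most $10p_i$. The chain rule, (10), and the identity $L_ip_i=12\cdot2^{-k}\log_2q$ give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le T_0\Big(\frac2{q^2}+\frac{10}q\sum_{i=1}^kL_ip_i\Big)\le\frac{2+120k\log_2q}\lambda\le0.005,$$
where the last step uses $3k\le\log_2q$. By Pinsker's inequality, the total variation distance is at most $0.05$.

**Conclusion** Under $\mathbb Q$, a type-$(i+1)$ hint can appear only when $\widehat h_t\ge i$. There are at most $2B/(2^ig)=2T_0/2^i$ such episodes. So the expected number of these hints is at most $2\kappa_{i+1}/\lambda$. By Markov's inequality, overflow has probability at most $2(k+1)/\lambda$.

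Let $G$ be the event that there is no overflow, that $x^\star$ is not executed in the stopped interaction, and that $\mathrm{ht}(x^\star)=0$. Using (10) and the fact that each line is uniform given $x^\star$,
$$\mathbb Q(G^c)\le\frac{2(k+1)}\lambda+\frac{T_0}{q^2}+\frac1q\sum_{i=1}^kL_i\le\frac14$$
for large $k_0$. Thus $\mathbb P(G)\ge1/2$.

On $G$, the optimal value is $1/2$ and episode $t$ has regret $2^{\mathrm{ht}(x_t)}g\ge2^{\widehat h_t}g$. The total regret is therefore at least $A\ge B$. Hence some model has expected regret at least $B/2\ge c\,2^kqg/\log^2T$. Together with (9) and Appendix C.2, this proves Theorem 5. ∎

## D Proofs for Section 5

**Part 1** Let $\mu$ be uniform on the policies of $U$ not yet classified. Apply Lemma 3 twice, with the given $s$, $\sigma=1$ and $\eta=1/4$. Use the reward $r$ with the interval $[0,v]$, and the reward $1-r$ with the interval $[0,1-v]$. Assign unclassified policies in the first output to $U_-$, and the remaining unclassified policies in the second output to $U_+$.

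Every policy falls in at least one of the two intervals. By Property 2, the expected number of unclassified policies at least halves. After $K=\lceil\log_2(2N/\delta)\rceil$ repetitions, none remain, except with probability $\delta/2$. With confidence parameter $\delta/(4K)$ in each call, Property 1 makes all assignments correct, except with probability $\delta/2$. Properties 3 and 4 give the number of episodes.

**Part 2** Maintain a set $U$ containing an optimal policy, and an interval $[a,a+w]$ containing all values on $U$. Start with $\Pi$ and $[0,1]$. In each phase, apply Part 1 at the levels $a+w/4$ and $a+3w/4$, with $s=w/8$ and $\delta=T^{-2}$.

- If the second partition has $U_+=\emptyset$, all values on $U$ lie in $[a,\,a+7w/8]$.
- Otherwise $f^\star\ge a+5w/8$. An optimal policy then lies in the set $U_+$ of the first partition. Replace $U$ by that set, whose values lie in $[a+w/8,\,a+w]$.

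In both cases $w$ shrinks by the factor $7/8$, and the phase costs regret $w\cdot\widetilde O(d/w^2)$. Once $w\le\sqrt{d/T}$, execute any policy of $U$ for the remaining episodes. Incorrect partitions contribute $\widetilde O(1)$ in expectation, so the expected regret is $\widetilde O(\sqrt{dT})$. ∎
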